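# A CUBE-ROOT LAW FOR SAMPLED TWO-STAGE MULTI-OBJECTIVE PROGRAMS WITH DISCONTINUOUS MIXED-INTEGER RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-stage stochastic programs with $p\ge2$ linear objectives and mixed-integer recourse, approximated by $n$ independent scenarios. We assume bounded data, fixed and relatively complete recourse, a right-hand side with a bounded conditional density of bounded variation, and a recourse cost that jumps at a positive rate in every first-stage direction. We prove that the first-stage decisions which solve some sampled weighted-sum problem are covered by an expected $O((n\log^2n)^{(p-1)/3})$ balls of radius $(\log n)^4/n$. The same bound holds for the entire sampled efficient set if the expected weighted cost is strongly concave in the weights. Under uniform quadratic growth, the bounds improve to $O(n^{(p-1)/3})$, and this order is attained whenever the true weighted-sum solutions have positive $(p-1)$-dimensional measure. For pure integer recourse with finitely many cost matrices, the number of extreme supported points obeys the same bounds up to logarithmic factors.

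**Key words:** stochastic integer programming; multi-objective stochastic optimization; sample average approximation; efficient set; cube-root asymptotics

## 1 Introduction

A planner who commits resources before uncertainty is resolved, and who weighs several conflicting objectives, faces a two-stage stochastic multi-objective program. Its solution is the *efficient set*: the first-stage decisions from which some Pareto optimal expected outcome can be reached. Gupta and Hunter [2025] formulate such problems with linear recourse on a general probability space and prove that the Pareto set is cone-convex. They also note two obstacles to practical use. Applications often need integer variables, and the sets to be computed become more complex as scenarios are added.

In this article, we study the two obstacles together. We ask how many essentially different first-stage decisions are efficient when the recourse is mixed-integer and the distribution is replaced by $n$ sampled scenarios. With $q$ first-stage variables, the sample can cut the feasible set into order $n^q$ regions with different recourse possibilities. Under the conditions summarized in Subsection 1.3, we show that the efficient decisions gather into about $n^{(p-1)/3}$ clusters, each of nearly the size of a single region.

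### 1.1 Motivating example

Suppose a relief agency stocks $x_j\in[0,0.9]$ units in each of $p$ districts. The demands $u_j$ are independent with density $2(1-t)$ on $[0,1]$. A shortage forces an emergency flight $y_j\in\{0,1\}$, through the constraint $y_j\ge u_j-x_j$. Objective $k$ is the total spending $\sum_{j=1}^p(x_j+y_j)$ plus a penalty $y_k$ for a shortage in district $k$. The agency may also switch to an alternative route, $y_0\in\{0,1\}$. Switching changes the objective vector by an observed vector that is uniform on the unit ball and independent of the demands.

For nonnegative weights $\lambda$ that sum to one, the least expected weighted cost of decision $x$ is
$$F(x,\lambda)=\sum_{j=1}^p\big[x_j+(1+\lambda_j)(1-x_j)^2\big]-c_p\|\lambda\|,\qquad c_p>0. \tag{1}$$
Its minimizers $x_j^*(\lambda)=1-1/(2+2\lambda_j)$ form a smooth surface of dimension $p-1$.

In the sampled problem, any combination of observed demands is a candidate stocking plan, so there are order $n^p$ candidates. Sampled solutions fluctuate by about $n^{-1/3}$ around the true surface, and that neighborhood still holds order $n^{p-1/3}$ candidates. Theorem 6.2 shows that the efficient ones occupy, in expectation, only $\Theta(n^{(p-1)/3})$ balls of radius $(\log n)^4/n$.

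### 1.2 Related literature

For one objective, Schultz et al. [1998] and Ahmed et al. [2004] exploit the piecewise constant structure of integer recourse to obtain finite algorithms. Eichhorn and Römisch [2007] apply empirical process theory to mixed-integer recourse. Kim and Pollard [1990] show that minimizers of sample averages with jumps typically fluctuate at the scale $n^{-1/3}$. Our lower bound is a direct use of that localization. Localization gives no comparable upper bound, because it does not limit how often the solution changes within one such neighborhood as the weights vary.

The closest counting results are one-dimensional. Groeneboom [1989, 2011] describes the vertices of the concave majorant of Brownian motion with parabolic drift, which underlie the $n^{1/3}$ law for the number of pieces of monotone estimators. Meyer and Woodroofe [2000] prove an $O(n^{1/3})$ bound for monotone regression. These settings correspond to one decision variable and two objectives, and the arguments use the order structure of the line. We know of no earlier bound of this kind with several decision variables or more objectives.

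Smoothed analysis bounds the expected number of Pareto points of a problem with $n$ binary variables and randomly perturbed costs by $O(n^{2(p-1)})$ [Moitra and O'Donnell, 2012, Brunsch and Röglin, 2015]. Goyal and Rademacher [2011] give instances with $\Omega(n^{p-1})$ such points. Those results count complete solutions. We count first-stage decisions, and our costs may be deterministic.

Two ideas in our proof have clear antecedents. Small perturbations are used to separate an optimum from its competitors by Beier and Vöcking [2006], and statistically small perturbations are used to bound fluctuations by Chatterjee [2019]. Our packing step is the parametrization of monotone sets by Minty [1962], which is closely related to the approximation of convex bodies by Dudley [1974].

### 1.3 Contribution and overview of main results

All main results require Assumptions 1–3: bounded data with relatively complete recourse, a diffuse right-hand side, and jumps in every first-stage direction. The recourse matrix is fixed, while the technology and cost matrices may be random.

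Theorem 6.1 covers the sampled weighted-sum solutions by an expected $O((n\log^2n)^{(p-1)/3})$ balls of radius $(\log n)^4/n$. It needs neither convexity in $x$ nor uniqueness of solutions. If the expected weighted cost is strongly concave in the weights (Assumption 4), the bound holds for all efficient decisions, including those no weighted sum finds. Under quadratic growth (Assumption 5), Theorem 6.2 removes the logarithm from the count. It also proves a matching lower bound when the true solutions have positive $(p-1)$-dimensional measure. Corollary 6.3 counts extreme supported points, up to logarithms, for pure integer recourse with finitely many cost matrices. The power of $n$ depends only on $p$. The constants depend on the problem, including its dimensions.

Section 2 states the problem, Section 3 describes the jumps of the recourse function, and Section 4 expresses efficiency through scalar inequalities. Section 5 contains the main idea. A barely efficient decision gains a margin over its competitors if a few scenarios are replaced by ones in which it just satisfies a constraint. The replacement changes the relevant probabilities by only a bounded factor, so it suffices to count decisions with a margin. Section 6 does so by a packing argument, and Section 7 concludes. Appendix A collects two standard empirical process inequalities.

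### 1.4 Notation and terminology

Let $d:=p-1$, let $\|\cdot\|$ be the Euclidean norm, and let $\Lambda_0$ be the simplex of nonnegative weights in $\mathbb R^p$ that sum to one. The nondominated subset of $\mathcal S\subset\mathbb R^p$ is $\mathcal S_{\rm N}$. The projection of $z\in\mathbb R^p$ onto the orthogonal complement of $(1,\dots,1)$ is $\bar z$.

The positive constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on the problem. We take $n$ sufficiently large and put
$$\ell:=\frac{\log n}{n},\qquad \rho:=\frac{\log^4n}{n},\qquad \tau:=\frac1{\sqrt n\log n},\qquad \eta:=n^{-1/3}.$$
Note that $\tau\sqrt\rho=\ell$. We write $N(\mathcal S)$ for the least number of balls of radius $\rho$ that cover $\mathcal S\subset\mathbb R^q$. An event has *high probability* if its complement has probability $O(n^{-2q-2})$.

## 2 Problem formulation

Let $\mathcal X\subset\mathbb R^q$ and $\mathcal Y\subset\mathbb R^{q_2}$ be nonempty finite unions of polytopes. Every bounded mixed-integer linear feasible set has this form. Let $\mathsf C$ and $\mathsf W$ be fixed matrices, and let $\xi=(\mathsf D,\mathsf T,h)$ be random, with $h\in\mathbb R^r$. The second-stage image set is
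$$\mathcal V(x,\xi):=\{\mathsf Dy:\ y\in\mathcal Y,\ \mathsf Wy\leqq h-\mathsf Tx\}\subset\mathbb R^p .$$
Constraints that involve neither $x$ nor $\xi$ are included in $\mathcal Y$. As in Gupta and Hunter [2025], the problem is
$$\text{minimize }\ \mathsf Cx+\mathrm E[\mathcal V_{\rm N}(x,\xi)]\quad\text{s.t. }x\in\mathcal X, \tag{M}$$
with the selection expectation. For independent copies $\xi_1,\dots,\xi_n$ of $\xi$, the sampled problem is
$$\text{minimize }\ \mathcal Z_n(x):=\mathsf Cx+\frac1n\sum_{i=1}^n\mathcal V(x,\xi_i)\quad\text{s.t. }x\in\mathcal X, \tag{M$_n$}$$
where the sum is a Minkowski sum. Using $\mathcal V$ in place of $\mathcal V_{\rm N}$ changes neither the Pareto set nor the efficient set, because each $\mathcal V(x,\xi_i)$ is compact.

**Assumption 1** (bounded data and relatively complete recourse)**.** *The vector $\xi$ takes its values in a bounded set $\Xi$, and $\mathcal V(x,\xi)\neq\emptyset$ for all $x\in\mathcal X$ and $\xi\in\Xi$.*

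For $\lambda\in\Lambda_0$, define
$$f(x,\lambda,\xi):=\lambda^\intercal\mathsf Cx+\min_{z\in\mathcal V(x,\xi)}\lambda^\intercal z,\qquad F:=\mathrm E f(\cdot,\cdot,\xi),\qquad F_n:=\frac1n\sum_{i=1}^nf(\cdot,\cdot,\xi_i).$$
Thus $F_n(x,\lambda)$ is the minimum of $\lambda^\intercal z$ over $\mathcal Z_n(x)$. Fix a nonempty compact set of weights $\Lambda\subseteq\Lambda_0$.

**Definition 2.1.** The *sampled efficient set* $\mathcal X_{{\rm E},n}$ consists of those $x\in\mathcal X$ for which $\mathcal Z_n(x)$ contains a nondominated point of $\mathcal Z_n(\mathcal X):=\bigcup_{x\in\mathcal X}\mathcal Z_n(x)$. The *sampled supported set* is
$$\mathcal X_{{\rm S},n}:=\bigcup_{\lambda\in\Lambda}\operatorname*{argmin}_{x\in\mathcal X}F_n(x,\lambda).$$

The first notion is that of Gupta and Hunter [2025, Definition 2.1]. Since $\mathcal Z_n(\mathcal X)$ is a finite union of polytopes, each argmin above is nonempty and contains an efficient decision.

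## 3 Properties of the recourse function

### 3.1 Thresholds and jumps

For each polytope $\mathcal P$ in the union $\mathcal Y$, the right-hand sides that admit a feasible $y\in\mathcal P$ form the full-dimensional polyhedron $\mathsf W\mathcal P+\mathbb R^r_{\geqq}$. List the facet inequalities of all these polyhedra, without repetition, as $v_k^\intercal b\ge t_k$, where the $v_k$ are nonnegative unit vectors. Define the *slacks*
$$\sigma_k(x)=\sigma_k(x,\xi):=v_k^\intercal(h-\mathsf Tx)-t_k .$$
The recourse cost can jump only where a slack changes sign. The next assumption spreads these locations out. Total variation conditions of this type are also used for integer recourse by Romeijnders et al. [2016].

**Assumption 2** (diffuse right-hand side)**.** *Given $(\mathsf D,\mathsf T)$, the vector $h$ has a density $g$. Uniformly in $(\mathsf D,\mathsf T)$, we have $g\le C$ and $\int|g(b+u)-g(b)|\,db\le C\|u\|$ for all $u\in\mathbb R^r$.*

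**Lemma 3.1.** *Under Assumptions 1 and 2, there is a constant $L\ge1$ for which the following hold.*

1. *The function $f$ is bounded and uniformly Lipschitz in $\lambda$. Each slack is bounded and $L$-Lipschitz in $x$.*
2. *If $\sigma_k(x)\ge0$ for every $k$ with $\sigma_k(x')\ge0$, then $f(x,\lambda,\xi)\le f(x',\lambda,\xi)+L\|x-x'\|$.*
3. *For $x\in\mathcal X$, $k\ne l$, and $u,u'>0$,*
$$\mathbb P(|\sigma_k(x)|\le u)\lesssim u,\qquad \mathbb P(|\sigma_k(x)|\le u,\ |\sigma_l(x)|\le u')\lesssim uu' .$$

*In particular, $\mathrm E|f(x,\lambda,\xi)-f(x',\lambda,\xi)|\lesssim\|x-x'\|$.*

*Proof.* Part 1 follows from boundedness.

For Part 2, let $\mathcal P$ contain an optimal recourse decision for $x'$. The hypothesis implies that $\mathcal P$ also contains a feasible decision for $x$. By Hoffman [1952], the map $b\mapsto\{y\in\mathcal P:\mathsf Wy\leqq b\}$ is Lipschitz on its domain, which gives the claim.

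For Part 3, condition on $(\mathsf D,\mathsf T)$. Since $h$ has a bounded density and bounded support, $v_k^\intercal h$ has a bounded density. If $v_k\ne v_l$, these nonnegative unit vectors are linearly independent, so $(v_k^\intercal h,v_l^\intercal h)$ also has a bounded density. If $v_k=v_l$, the joint event is empty unless $u+u'\ge|t_k-t_l|>0$. In that case its probability is $\lesssim\min\{u,u'\}\lesssim uu'$.

Finally, a slack changes sign between $x$ and $x'$ with probability $\lesssim\|x-x'\|$. When none does, Part 2 applies in both directions. □

### 3.2 Expected and sampled increments

For a function $G$ on $\mathcal X\times\Lambda_0$, write
$$\Box G:=G(x',\lambda)-G(x,\lambda)-G(x',\lambda')+G(x,\lambda').$$

**Lemma 3.2.** *Under Assumptions 1 and 2, $|\Box F|\lesssim\|x-x'\|\,\|\lambda-\lambda'\|$. With high probability, for all $x,x',\lambda,\lambda'$,*
$$|\Box F_n|\lesssim\|x-x'\|\,\|\lambda-\lambda'\|+\ell, \tag{2}$$
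$$|(F_n-F)(x,\lambda)-(F_n-F)(x,\lambda')|\lesssim\sqrt\ell\,\|\lambda-\lambda'\|. \tag{3}$$

*Proof.* Let $\Phi(b,\lambda)$ be the minimum of $\lambda^\intercal\mathsf Dy$ over $y\in\mathcal Y$ with $\mathsf Wy\leqq b$, or zero if there is no such $y$. Then
$$\Box F=(\lambda-\lambda')^\intercal\mathsf C(x'-x)+\mathrm E\int[\Phi(b,\lambda)-\Phi(b,\lambda')]\,[g(b+\mathsf Tx')-g(b+\mathsf Tx)]\,db .$$
The first bracket is $O(\|\lambda-\lambda'\|)$, so Assumption 2 gives the first claim.

The function $\Box f$ of $\xi$ is bounded by $O(\|\lambda-\lambda'\|)$ and has mean absolute value $O(\|x-x'\|)$. Lemma A.1 and the arithmetic-geometric mean inequality now give (2). Applying Lemma A.1 to $f(x,\lambda,\cdot)-f(x,\lambda',\cdot)$ gives (3). □

We call a sample *regular* if it satisfies (2) and (3). The next lemma is the usual cube-root localization.

**Lemma 3.3.** *Under Assumptions 1 and 2, fix $\gamma>0$. For $x_0\in\mathcal X$ and $\beta\ge1$, let $\mathcal B(x_0,\beta)$ be the event that*
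$$|(F_n-F)(x,\lambda)-(F_n-F)(x',\lambda)|\ge\gamma s^2$$
*for some $s\ge\beta\eta$, some $\lambda\in\Lambda_0$, and some $x,x'\in\mathcal X$ within distance $2s$ of $x_0$. Then $\mathbb P(\mathcal B(x_0,\beta))\le C\exp(-c\beta^{3/2})$, with constants that may depend on $\gamma$.*

*Proof.* For $u\ge\eta$, consider the increments $f(x,\lambda,\cdot)-f(x',\lambda,\cdot)$ with $x,x'$ within $4u$ of $x_0$. By Lemma 3.1, they have the envelope
$$C\min\{u,1\}+C\,\mathbf 1\{\min\nolimits_k|\sigma_k(x_0)|\le4Lu\},$$
whose second moment is $O(u)$. Apply Lemma A.2 with $t=(nu)^{-1/2}$. By Markov's inequality, the range $u\le s\le2u$ contributes probability at most $C\exp(-\gamma\sqrt{nu^3})$. Sum over $u=2^j\beta\eta$, $j\ge0$. □

## 4 Scalar certificates of efficiency

A supported decision beats every competitor under one weight vector. A general efficient decision may need a different weight vector for each competitor. The following assumption controls these weights. It says that each first-stage decision leaves a continuum of expected second-stage trade-offs.

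**Assumption 4** (flexible recourse)**.** *We have $\Lambda=\Lambda_0$, and there is $c>0$ such that $F(x,\cdot)+c\|\cdot\|^2$ is concave on $\Lambda_0$ for every $x\in\mathcal X$.*

Under Assumption 4, let $\lambda^*(x,z)$ be the unique maximizer of $F(x,\lambda)-\lambda^\intercal z$ over $\Lambda_0$. Adding the strong concavity inequalities at two maximizers and using Lemma 3.2 gives
$$\|\lambda^*(x,z)-\lambda^*(x',z')\|\le L_*\big(\|x-x'\|+\|\bar z-\bar z'\|\big) \tag{4}$$
for a constant $L_*$.

From here on, we treat two settings together.

- **Setting (S):** $\mathcal X_n:=\mathcal X_{{\rm S},n}$, and Assumption 4 is not required.
- **Setting (E):** $\mathcal X_n:=\mathcal X_{{\rm E},n}$, and Assumption 4 holds.

**Lemma 4.1.** *Under Assumptions 1 and 2, let the sample be regular and let $x\in\mathcal X_n$. There exist $z\in\mathcal Z_n(x)$ and maps $\lambda(\cdot),\hat\lambda(\cdot)\colon\mathcal X\to\Lambda$ such that*
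$$F_n(x,\nu)\le\nu^\intercal z\quad\text{for all }\nu\in\Lambda_0, \tag{5}$$
$$F_n(x',\lambda(x'))\ge\lambda(x')^\intercal z-C/n\quad\text{for all }x'\in\mathcal X, \tag{6}$$
*and $\|\lambda(x')-\hat\lambda(x')\|\lesssim\sqrt\ell$ for all $x'$. In Setting (S), $\lambda(\cdot)=\hat\lambda(\cdot)$ is constant. In Setting (E), $\hat\lambda(\cdot)=\lambda^*(\cdot,z)$.*

*Proof.* Inequality (5) holds for every $z\in\mathcal Z_n(x)$. In Setting (S), take a weight for which $x$ is optimal and a minimizing $z$.

In Setting (E), take $z$ nondominated in $\mathcal Z_n(\mathcal X)$. Let $\lambda(x')$ maximize $F_n(x',\lambda)-\lambda^\intercal z$ over $\Lambda_0$. By the minimax theorem, this maximum equals
$$\min_{z'\in\operatorname{conv}\mathcal Z_n(x')}\ \max_{j}\ (z'_j-z_j).$$
By the Shapley–Folkman lemma [Starr, 1969], every point of $\operatorname{conv}\mathcal Z_n(x')$ is within $C/n$ of $\mathcal Z_n(x')$. If the displayed value were below $-C/n$, some point of $\mathcal Z_n(x')$ would dominate $z$. This proves (6).

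Write $\lambda=\lambda(x')$ and $\hat\lambda=\lambda^*(x',z)$. Strong concavity, the optimality of $\lambda$, and (3) give
$$c\|\lambda-\hat\lambda\|^2\le(F_n-F)(x',\lambda)-(F_n-F)(x',\hat\lambda)\lesssim\sqrt\ell\,\|\lambda-\hat\lambda\|.\qquad\square$$

## 5 Sharpening by resampling

The next assumption is the variance condition typical of cube-root problems. In view of Lemma 3.1, it says that a short step in any feasible direction meets a substantial jump with probability proportional to its length.

**Assumption 3** (jumps in every direction)**.** *There is $c_0>0$ such that*
$$\mathrm E\big[(f(x,\lambda,\xi)-f(x',\lambda,\xi))^2\big]\ge c_0\|x-x'\|$$
*for all $\lambda\in\Lambda$ and all $x,x'\in\mathcal X$ with $\|x-x'\|\le c_0$.*

Assumptions 1–3 are in force throughout this section.

### 5.1 Scenarios that favor a given decision

Let $\mathcal A$ be a maximal $\rho$-separated subset of $\mathcal X$. Then $|\mathcal A|\lesssim n^q$, and $N(\mathcal X_n)$ is at most the number of $a\in\mathcal A$ with a point of $\mathcal X_n$ within distance $\rho$.

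Fix $\theta\in\{0,1\}$. We use $\theta=0$ in Theorem 6.1 and $\theta=1$ in Theorem 6.2. Define
$$\omega(u):=\mathbf 1\{u\ge0\}\,\tau(|u|+\rho)^{-1/2}+\theta\eta\,\mathbf 1\{0\le u\le\eta\},$$
$$w_a(\xi):=\sum_k\omega(\sigma_k(a,\xi)),\qquad m(s):=\tau\sqrt s+\theta\eta\min\{s,\eta\}.$$
The weight $w_a$ is large for scenarios in which $a$ just satisfies a constraint. The quantity $m(s)$ will be the margin gained at distance $s$. For $s\ge\rho$, we have $m(s)\ge\ell$.

**Lemma 5.1.** *Let $a\in\mathcal A$ and $x,x'\in\mathcal X$ satisfy $\|x-a\|\le\rho$ and $s:=\|x-x'\|\ge\rho$. Put $\Delta_\lambda:=f(x',\lambda,\xi)-f(x,\lambda,\xi)$.*

1. *We have $\mathrm Ew_a\lesssim\tau$ and $\mathrm E[w_a|\Delta_\lambda|]\lesssim m(s)$. Moreover,*
$$\mathrm E[w_a|\Delta_\lambda-\Delta_{\lambda'}|]\lesssim\|\lambda-\lambda'\|\,m(s)+\tau s .$$
2. *If also $a'\in\mathcal A$, $\|x'-a'\|\le\rho$, $\lambda\in\Lambda$, and $s\le c_0$, then*
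$$\mathrm E[(w_a-w_{a'})\Delta_\lambda]\ge\omega(2Ls)\,(cs-Cs^2-C\rho)-C(\tau s+\ell).$$

*Proof.* The function $\omega$ is nonincreasing on $[0,\infty)$, so it is a mixture of indicators of intervals starting at zero. The slacks are bounded, and the integral of $\omega$ over their range is $O(\tau)$. Integrating the bounds of Lemma 3.1 Part 3 therefore gives $\mathrm Ew_a\lesssim\tau$ and, for $k\ne l$,
$$\mathrm E[\omega(\sigma_k(a));\ |\sigma_l(a)|\le2Ls]\lesssim\tau s, \tag{7}$$
$$\mathrm E[\omega(\sigma_k(a));\ \sigma_k(a)\le u]\lesssim\int_0^u\omega . \tag{8}$$
The last integral is $O(m(s))$ for $u=2Ls$ and $O(\ell)$ for $u=L\rho$.

For Part 1, let $J$ be the event that $|\sigma_l(a)|\le2Ls$ for some $l$. By (7) and (8), $\mathrm E[w_a;J]\lesssim m(s)$. Off $J$, no slack changes sign between $x$ and $x'$, so $|\Delta_\lambda|\le Ls$ for every $\lambda$. On $J$, use $|\Delta_\lambda|\lesssim1$ and $|\Delta_\lambda-\Delta_{\lambda'}|\lesssim\|\lambda-\lambda'\|$. Part 1 follows.

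For Part 2, write $\Delta=\Delta_\lambda$. If $\Delta<-Ls$, Lemma 3.1 Part 2 gives an index $l$ with $\sigma_l(x')\ge0>\sigma_l(x)$. Then $-2Ls\le\sigma_l(a)\le L\rho$. Apply (8) to the $l$th term of $w_a$ and (7) to the others. Together with $\mathrm Ew_a\lesssim\tau$, this gives
$$\mathrm E[w_a\Delta^-]\lesssim\tau s+\ell .$$

If $\Delta>Ls$, there is an index $k$ with $\sigma_k(x)\ge0>\sigma_k(x')$, so $-L\rho\le\sigma_k(a)\le2Ls$. Hence $w_a\ge\omega(2Ls)$, unless some slack at $a$ lies in $[-L\rho,0)$. That exception has probability $O(\rho)$, so
$$\mathrm E[w_a\Delta^+]\ge\omega(2Ls)\big(\mathrm E[\Delta;\ \Delta>Ls]-C\rho\big).$$

The same two estimates hold for $a'$ and $-\Delta$. Adding them proves Part 2, because Assumption 3 gives
$$c_0s\le\mathrm E\Delta^2\le L^2s^2+C\,\mathrm E[|\Delta|;\ |\Delta|>Ls].\qquad\square$$

### 5.2 The change of measure

Fix $a\in\mathcal A$ and put $\pi_a:=\mathrm Ew_a$. Start from an ordinary sample, called the *old* sample. Independently for each $i$, with probability $\pi_a$, replace $\xi_i$ by a fresh draw whose density with respect to the law of $\xi$ is $w_a/\pi_a$. The resulting *new* sample is independent and identically distributed, with density $1+w_a-\pi_a$.

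Let $R:=F_n^{\rm new}-F_n^{\rm old}$. With high probability, the following two bounds hold for all arguments:
$$|R(x,\lambda)-R(x,\lambda')|\lesssim\tau\|\lambda-\lambda'\|, \tag{9}$$
and, whenever $\|x-a\|\le\rho$ and $s=\|x-x'\|\ge\rho$,
$$\big|R(x',\lambda)-R(x,\lambda)-\mathrm E[w_a\Delta_\lambda]\big|\lesssim\tau s+\sqrt{\ell\,m(s)}. \tag{10}$$

Indeed, Chernoff's bound shows that $O(\tau n)$ scenarios are replaced, which gives (9). For (10), apply Lemma A.1 to the independent pairs $(\xi_i^{\rm old},\xi_i^{\rm new})$ and the function $\Delta_\lambda(\xi^{\rm new})-\Delta_\lambda(\xi^{\rm old})$. Its mean is
$$\mathrm E[w_a\Delta_\lambda]-\pi_a\mathrm E\Delta_\lambda=\mathrm E[w_a\Delta_\lambda]+O(\tau s),$$
and its mean absolute value is $O(m(s))$ by Lemmas 3.1 and 5.1.

**Definition 5.2.** Let $\mathcal G_a$ be the event that (9) and (10) hold, the old sample is regular, and the set $\mathcal X_n$ of the old sample has a point $x$ within $\rho$ of $a$. A sample is *sharp at $a$* if it occurs as the new sample for some outcome in $\mathcal G_a$. Such an outcome supplies a *witness* $(R,x,z,\lambda(\cdot),\hat\lambda(\cdot))$, whose last three entries come from Lemma 4.1 for the old sample.

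After deleting a null set, we may take $\mathcal G_a$ to be Borel. The set of sharp samples is then analytic, hence measurable in the completed space. If a sample with average $F_n$ is sharp at $a$, its witness satisfies (5) and (6) with $F_n-R$ in place of $F_n$.

Let $H_a(\xi)$ be the number of $k$ with $0\le\sigma_k(a,\xi)\le\eta$, and put
$$U_a:=\eta\sum_{i=1}^n\big(H_a(\xi_i)-\mathrm EH_a\big).$$
For $a$ in a fixed set $Q$ of diameter at most $\eta$, the functions $H_a$ have a bounded envelope with second moment $O(\eta)$. Since $n\eta^3=1$, Lemma A.2 gives
$$\mathrm E\max_{a\in\mathcal A\cap Q}e^{4U_a}\lesssim1. \tag{11}$$

**Proposition 5.3.** *For an ordinary sample and every $a\in\mathcal A$,*
$$\mathbb P(\mathcal X_n\text{ has a point within }\rho\text{ of }a)\lesssim\mathrm E\big[e^{\theta U_a};\ \text{sharp at }a\big]+n^{-q-1}.$$

*Proof.* The left side is at most $\mathbb P(\mathcal G_a)+O(n^{-2q-2})$. On $\mathcal G_a$, the new sample is sharp at $a$. Using its density and $1+u\le e^u$, we obtain
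$$\mathbb P(\mathcal G_a)\le\mathrm E\Big[\prod_{i=1}^n(1+w_a(\xi_i)-\pi_a);\ \text{sharp at }a\Big]\le\mathrm E\big[e^{Y_a+\theta U_a};\ \text{sharp at }a\big].$$
Here $Y_a$ is the centered sum that comes from the first term of $\omega$.

The summands of $Y_a$ are bounded by $O(\tau/\sqrt\rho)=O(\log^{-3}n)$. By Lemma 3.1 Part 3, their second moments are $O(\tau^2\log n)$. Hence
$$\mathrm Ee^{tY_a}\le\exp(Ct^2/\log n)\qquad\text{for }0\le t\le\log n .$$
Taking $t=\log n$ shows that $\mathbb P(Y_a>C_1)\le n^{-2q-2}$ for some constant $C_1$. Taking $t=4$, and using (11) and Hölder's inequality, shows that the event $\{Y_a>C_1\}$ contributes $O(n^{-q-1})$. On its complement, $e^{Y_a}\le e^{C_1}$. □

### 5.3 Two sharp decisions repel each other

**Proposition 5.4.** *There are constants $K\ge1$ and $s_0>0$ with the following property. Suppose a regular sample is sharp at $a$ and at $a'$, and mark the second witness with primes. Put*
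$$s:=\|x-x'\|,\qquad\lambda:=\lambda(x'),\qquad\lambda':=\lambda'(x).$$
*Suppose $K\rho\le s\le s_0$. If $\theta=1$, suppose also $2Ls\le\eta$. Then*
$$c\,m(s)\le(\lambda-\lambda')^\intercal(z'-z)+C\tau\|\lambda-\lambda'\|. \tag{12}$$
*If moreover $\|\lambda-\lambda'\|\le s_0$, then*
$$m(s)\lesssim s\,\|\lambda-\lambda'\|. \tag{13}$$

*Proof.* In the stated range,
$$s\,\omega(2Ls)\gtrsim m(s),\qquad\tau s\le\sqrt{s_0}\,m(s),\qquad\ell\le m(s)/\sqrt K .$$
Apply (10) to both witnesses, and then apply Lemma 5.1. For small $s_0$ and large $K$, every error term is a small multiple of $m(s)$. Thus, for every $\nu\in\Lambda_0$ with $\|\nu-\lambda\|\le s_0$,
$$[R(x',\lambda)-R(x,\lambda)]+[R'(x,\nu)-R'(x',\nu)]\ge c\,m(s). \tag{14}$$
The constant $c$ does not deteriorate when $K$ is increased.

Apply (6) for the first witness and (5) for the second, both at $(x',\lambda)$. Then exchange the roles of the witnesses. This gives
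$$\lambda^\intercal(z'-z)\ge(R-R')(x',\lambda)-C/n,\qquad\lambda'^\intercal(z-z')\ge(R'-R)(x,\lambda')-C/n .$$
Add these inequalities, and use (9) to replace $\lambda'$ by $\lambda$ on the right. Now (14) with $\nu=\lambda$ yields (12).

Next, apply (5) and (6) to each witness separately:
$$(F_n-R)(x',\lambda)\ge(F_n-R)(x,\lambda)-C/n,$$
$$(F_n-R')(x,\lambda')\ge(F_n-R')(x',\lambda')-C/n .$$
Adding these and using (14) with $\nu=\lambda'$ gives $\Box F_n\ge c\,m(s)-C/n$. By (2), $m(s)\lesssim s\|\lambda-\lambda'\|+\ell$. For large $K$, the term $\ell$ is absorbed by the left side, which proves (13). □

## 6 The cube-root law

### 6.1 The general upper bound

**Theorem 6.1.** *Under Assumptions 1–3, the number of balls of radius $(\log n)^4/n$ needed to cover the sampled supported set satisfies*
$$\mathrm E\,N(\mathcal X_{{\rm S},n})\lesssim(n\log^2n)^{(p-1)/3}.$$
*Under Assumptions 1–4, the same bound holds for the sampled efficient set $\mathcal X_{{\rm E},n}$.*

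*Proof.* Take $\theta=0$ and $\varepsilon:=\delta\tau^{2/3}$, where the constant $\delta>0$ is chosen below. For large $n$, both $\tau$ and $\sqrt\ell$ are at most $\varepsilon$. By Proposition 5.3 and $|\mathcal A|\lesssim n^q$, it suffices to show that a regular sample is sharp at only $O(\varepsilon^{-d})$ points of $\mathcal A$.

Choose a witness for each such point and put $\mu:=\hat\lambda(x)$. In Setting (S), let $\kappa:=1$ and attach to the witness the vector $\kappa\bar z-\mu$. In Setting (E), let $\kappa:=4L_*+1$ and attach $\kappa\bar z+\mu$. In either case, these vectors lie in a fixed bounded subset of a $d$-dimensional affine space.

Partition that subset into $O(\varepsilon^{-d})$ cells of diameter at most $\varepsilon$. Partition $\mathcal X$ into $O(1)$ cells of diameter at most $s_0$. The *label* of a witness is the pair of cells containing its attached vector and its point $x$.

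Suppose two witnesses have the same label and $s=\|x-x'\|\ge K\rho$. Define $\lambda,\lambda'$ as in Proposition 5.4, and put $\zeta:=\bar z'-\bar z$. We claim that
$$\|\lambda-\lambda'+\kappa\zeta\|\le\tfrac\kappa2\|\zeta\|+C\varepsilon . \tag{15}$$
In Setting (S), this is immediate from $\lambda=\mu$ and $\lambda'=\mu'$. In Setting (E), Lemma 4.1 and (4) show that $\|\lambda-\mu'\|$ and $\|\lambda'-\mu\|$ are both at most $L_*\|\zeta\|+C\sqrt\ell$. The common label gives $\|\mu'-\mu+\kappa\zeta\|\le\varepsilon$, and (15) follows.

The coordinates of $\lambda-\lambda'$ sum to zero, so $(\lambda-\lambda')^\intercal(z'-z)=(\lambda-\lambda')^\intercal\zeta$. Substituting (15) into (12) gives
$$c\,\tau\sqrt s\le-\tfrac\kappa2\|\zeta\|^2+C\varepsilon\|\zeta\|+C\varepsilon^2 .$$
Hence $\|\zeta\|\lesssim\varepsilon$ and $\tau\sqrt s\lesssim\varepsilon^2$. By (15), $\|\lambda-\lambda'\|\lesssim\varepsilon$, so (13) gives $\tau\sqrt s\lesssim s\varepsilon$. Multiplying the two bounds on $\tau\sqrt s$ yields
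$$\tau^2\le C\varepsilon^3=C\delta^3\tau^2,$$
with $C$ independent of $\delta$. For small $\delta$, this is impossible.

Therefore, witnesses with a common label have their points $x$ within $K\rho$ of one another. Since $\mathcal A$ is $\rho$-separated, each label is used by $O(1)$ points of $\mathcal A$. Finally, $\varepsilon^{-d}\lesssim(n\log^2n)^{d/3}$. □

### 6.2 The exact order under quadratic growth

**Assumption 5** (uniform quadratic growth)**.** *There is $c>0$ such that, for every $\lambda\in\Lambda$, some $x^*(\lambda)\in\mathcal X$ satisfies*
$$F(x,\lambda)\ge F(x^*(\lambda),\lambda)+c\|x-x^*(\lambda)\|^2\quad\text{for all }x\in\mathcal X .$$

Adding this inequality for two weights and using Lemma 3.2 shows that $x^*$ is Lipschitz.

**Theorem 6.2.** *Under Assumptions 1–3 and 5,*
$$\mathrm E\,N(\mathcal X_{{\rm S},n})\lesssim n^{(p-1)/3}.$$
*If, in addition, $x^*(\Lambda)$ has positive $(p-1)$-dimensional Hausdorff measure, then*
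$$\mathrm E\,N(\mathcal X_{{\rm S},n})=\Theta\big(n^{(p-1)/3}\big).$$
*If Assumption 4 also holds, both statements hold for $\mathcal X_{{\rm E},n}$.*

*Proof.* For the upper bound, take $\theta=1$. Partition $\mathcal X$ and $\Lambda$ into cells $Q$ and $M$, using cubical grids whose cubes have diameter $\delta\eta$. There are $O(\eta^{-d})$ cells $M$. Choose points $x_Q\in Q$ and $\mu_M\in M$. For a regular sample, label each witness by the pair $(Q,M)$ containing $(x,\mu)$, where again $\mu=\hat\lambda(x)$.

First, each label is used $O(1)$ times if the constant $\delta$ is small. Indeed, the maps $\hat\lambda$ are uniformly Lipschitz, so two witnesses with a common label satisfy $\|\lambda-\lambda'\|\le C\delta\eta$. If $s\ge K\rho$, then (13) gives $\eta s\le m(s)\le C\delta\eta s$, a contradiction.

Second, a label is rarely used when
$$\beta:=\|x_Q-x^*(\mu_M)\|/\eta$$
is large. Consider a witness with this label. There is $\nu\in\Lambda$ with $\nu=\hat\lambda(x^*(\nu))$. This is trivial in Setting (S) and follows from Brouwer's theorem in Setting (E).

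Put $x':=x^*(\nu)$, $s:=\|x-x'\|$, and $\lambda:=\lambda(x')$. Then $\|\lambda-\nu\|\lesssim\sqrt\ell$ and $\|\mu-\nu\|\lesssim s$. Since $x^*$ is Lipschitz, $\|x-x^*(\mu)\|\lesssim s$. Hence $s\ge c\beta\eta$ once $\beta$ exceeds a constant.

By (5), (6), (10), and Lemma 5.1 Part 1,
$$F_n(x',\lambda)-F_n(x,\lambda)\ge-C\,m(s)\ge-C\sqrt{s/n}.$$
By Assumption 5 and Lemma 3.2,
$$F(x,\lambda)-F(x',\lambda)\ge cs^2-Cs\sqrt\ell .$$
For large $\beta$, the right sides sum to at least $\gamma s^2$ with a fixed $\gamma>0$. Both $x$ and $x'$ lie within $2s$ of $x_Q$. Thus the label can be used only on the event $\mathcal B(x_Q,c\beta)$ of Lemma 3.3.

The points $a$ with label $(Q,M)$ lie in a fixed set of diameter at most $\eta$. Proposition 5.3, inequality (11), and the Cauchy–Schwarz inequality now give
$$\mathrm EN(\mathcal X_n)\lesssim1+\sum_M\sum_Q\exp\!\big(-c\,\beta(Q,M)^{3/2}\big)\lesssim\eta^{-d}.$$
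The term $1$ accounts for irregular samples and for the remainders in Proposition 5.3. The last step holds because, for each $M$, only $O(j^q)$ cells $Q$ have $\beta\le j$ when $j\ge1$.

For the lower bound, Lemma 3.3 and Assumption 5 give a constant $\beta_0$ with the following property. For each fixed $\lambda\in\Lambda$, with probability at least $1/2$, every minimizer of $F_n(\cdot,\lambda)$ lies within $\beta_0\eta$ of $x^*(\lambda)$.

Since $x^*(\Lambda)$ has positive $d$-dimensional measure, it contains at least $c\eta^{-d}$ points at mutual distances of at least $3\beta_0\eta$. In expectation, at least half of the corresponding weights have the property above. No ball of radius $\rho$ contains minimizers for two such weights. Each set of minimizers lies in $\mathcal X_{{\rm S},n}$ and meets $\mathcal X_{{\rm E},n}$, which proves both lower bounds. □

### 6.3 Extreme supported points

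Let $V_n$ be the number of vertices of $\operatorname{conv}\mathcal Z_n(\mathcal X)$ that minimize $\lambda^\intercal z$ for some $\lambda\in\Lambda$.

**Corollary 6.3.** *Under Assumptions 1–3, suppose $\mathcal Y$ is finite and $\mathsf D$ takes finitely many values. Then*
$$\mathrm EV_n\lesssim n^{(p-1)/3}(\log n)^{4q+2(p-1)/3}.$$
*If Assumption 5 holds and $x^*(\Lambda)$ has positive $(p-1)$-dimensional measure, then*
$$n^{(p-1)/3}\lesssim\mathrm EV_n\lesssim n^{(p-1)/3}(\log n)^{4q}.$$

*Proof.* Fix recourse decisions that produce a counted vertex $z$. The first-stage decisions compatible with them form a finite union of polytopes, and $z$ is attained at a vertex $x$ of one of these polytopes. This $x$ belongs to $\mathcal X_{{\rm S},n}$. It is the intersection of $q$ hyperplanes, each of which either has the form $\sigma_k(\cdot,\xi_i)=0$ or comes from a fixed description of $\mathcal X$.

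By Lemma 3.1 and Chernoff's bound, with high probability only $O(\log^4n)$ of these hyperplanes pass within $\rho$ of any one point of $\mathcal A$. On this event, there are $O(N(\mathcal X_{{\rm S},n})\log^{4q}n)$ possible points $x$. There are always $O(n^q)$.

For each $x$, every edge of $\operatorname{conv}\mathcal Z_n(x)$ is parallel to one of the finitely many vectors $\mathsf D(y-y')$. Hence this polytope has $O(1)$ vertices. The upper bounds follow from Theorems 6.1 and 6.2.

If two weights share a minimizing vertex, they share a minimizing decision. The separated weights in the proof of Theorem 6.2 therefore give distinct vertices, which proves the lower bound. □

**Remark 6.4.** The example of Subsection 1.1 satisfies every hypothesis of Theorem 6.2 with $\Lambda=\Lambda_0$. Assumptions 1 and 2 are immediate. Assumption 5 and the dimension condition follow from (1). So does Assumption 4, because the Euclidean norm is strongly convex on the simplex.

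For Assumption 3, the probability $\pi_j$ that $u_j$ lies between $x_j$ and $x'_j$ is between $|x_j-x_j'|/5$ and $2|x_j-x'_j|$. By independence, the increment of $f$ has variance at least $\sum_j\pi_j(1-\pi_j)$. If the route variable $y_0$ is removed, the costs are deterministic and both parts of Corollary 6.3 apply.

**Remark 6.5.** The clustering comes from the jumps. If $\mathcal X$ and $\mathcal Y$ are polytopes, then (M$_n$) is a multi-objective linear program. Its efficient set is connected [Ehrgott, 2005], so $N(\mathcal X_{{\rm E},n})\ge\operatorname{diam}(\mathcal X_{{\rm E},n})/(2\rho)$. Unsupported decisions can also be numerous when the second stage offers no trade-off. For the two objectives $x$ and $\mathbb P(u>x)$, every sampled demand in $\mathcal X$ is an efficient decision.

## 7 Concluding remarks

Under Assumptions 1–5 and the dimension condition of Theorem 6.2, a sample resolves the true solution surface into order $n^{(p-1)/3}$ neighborhoods of radius $n^{-1/3}$. The sampled efficient set has, on average, a bounded number of tiny clusters per neighborhood. For two objectives and an interval of weights, the setting of Corollary 6.3 also has an algorithmic consequence. Dichotomic search [Aneja and Nair, 1979] finds all extreme supported points with an expected $n^{1/3}(\log n)^{O(1)}$ weighted-sum solves.

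Three questions are left open. We have not shown that the normalized expectation in Theorem 6.2 converges. A logarithmic gap remains in Corollary 6.3. Problems in which only some first-stage directions meet jumps fall outside Assumption 3.

## A Preliminary concepts and results

A family $\mathcal F$ of functions is *semialgebraic* here if it is contained in $\{\varphi(\alpha,\cdot)\}_\alpha$ for a single semialgebraic function $\varphi$. The subgraphs and level sets of such a family have finite Vapnik–Chervonenkis dimension [Goldberg and Jerrum, 1995]. By quantifier elimination, $f$ is semialgebraic, so all families used above qualify. In both lemmas, the $\xi_i$ are independent with an arbitrary common law, and the constants do not depend on that law.

**Lemma A.1.** *Let $\mathcal F$ be a semialgebraic family of bounded functions. With high probability, every $\varphi\in\mathcal F$ satisfies*
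$$\Big|\frac1n\sum_i\varphi(\xi_i)-\mathrm E\varphi\Big|\lesssim\sqrt{\ell\,\|\varphi\|_\infty\,\mathrm E|\varphi|}+\ell\,\|\varphi\|_\infty .$$

*Proof.* Let $\mathbb P_n$ be the empirical measure. The relative Vapnik–Chervonenkis inequalities [Boucheron et al., 2005, Theorem 5.1] give, with high probability,
$$|\mathbb P_n(B)-\mathbb P(B)|\lesssim\sqrt{\ell\,\mathbb P(B)}+\ell$$
for all sets $B=\{\pm\varphi>t\}$. Integrate over $0\le t\le\|\varphi\|_\infty$ and apply the Cauchy–Schwarz inequality. □

**Lemma A.2.** *Let $\mathcal F$ be a semialgebraic family with envelope $\psi$, and let $t>0$. If $t\|\psi\|_\infty\lesssim1$ and $t^2n\,\mathrm E\psi^2\lesssim1$, then*
$$\mathrm E\exp\Big(t\sup_{\varphi\in\mathcal F}\Big|\sum_i(\varphi(\xi_i)-\mathrm E\varphi)\Big|\Big)\lesssim1 .$$

*Proof.* Symmetrize with random signs. Given the sample, chaining and the uniform entropy bound show that the symmetrized supremum has sub-Gaussian norm $\lesssim(\sum_i\psi(\xi_i)^2)^{1/2}$ [van der Vaart and Wellner, 1996, Lemma 2.3.1, Theorems 2.2.4 and 2.6.7]. The expectation is therefore at most
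$$2\,\mathrm E\exp\Big(Ct^2\sum_i\psi(\xi_i)^2\Big)\le2\,(1+C't^2\mathrm E\psi^2)^n\lesssim1.\qquad\square$$
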